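# CONVERGENCE OF ORDER $p+1$ WITH ONE FACTORIZATION FOR NONDEGENERATE SEMIDEFINITE PROGRAMS WITHOUT STRICT COMPLEMENTARITY, AND A MATCHING LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Nagel proved that a nonsmooth Newton method for semidefinite programs is locally quadratically convergent without strict complementarity. Assuming linear independence and primal-dual nondegeneracy, we show that $p$ solves with the same Newton matrix, separated by a parameter-free truncation of eigenvalues, give Q-order $p+1$. The neighbourhood of convergence is explicit and independent of $p$. We prove a matching lower bound: in sufficiently high dimension, no deterministic method that accesses the constraint matrices only through Newton-type linear systems can guarantee an error exponent above $(p+1)^k$ with $k$ factorizations and $kp$ solves. We also show that, for every semismooth complementarity function, our two assumptions are necessary for Newton's method to be well defined and superlinearly contracting around the solution. A regularized variant, which needs a sufficiently small threshold, retains order $p+1$ when nondegeneracy is replaced by an error bound on matrices of fixed rank.

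**Keywords:** Semidefinite programs, Newton's method, order of convergence, lower bounds, nondegeneracy, strict complementarity.

# 1 Introduction

Given symmetric matrices $C,A_1,\dots,A_m\in\mathcal S^n$ and a vector $b\in\mathbb R^m$, we consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\ \ X\succeq0,\tag{1}$$

where $\mathcal AX:=(A_i\bullet X)_{i=1}^m$. Its *optimality conditions* are

$$\mathcal A^*\lambda+S=C,\qquad \mathcal AX=b,\qquad X\succeq0,\ \ S\succeq0,\ \ XS=0.\tag{2}$$

A solution of (2) is strictly complementary if $X+S\succ0$.

Kanzow and Nagel [12] write (2) as a nonsmooth system of equations and apply Newton's method to it. Their main result [12, Theorem 4.7] gives local quadratic convergence under linear independence of the $A_i$ and a nondegeneracy condition, without strict complementarity. They suggest that the nondegeneracy condition may not be necessary. Chan and Sun [6] later showed that the generalized Jacobians at the solution are all nonsingular precisely under primal and dual nondegeneracy, cf. [1].

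More recent work weakens the assumptions by changing the method. Feng, Ding and Li [11] set small eigenvalues to zero between Newton steps and obtain quadratic convergence when one particular generalized Jacobian is nonsingular. Bao, Ding, Feng and Li [4] prove quadratic convergence of a stratified Gauss–Newton method under a second order condition and the strict Robinson constraint qualification. Deng, Hu, Deng and Wen [9] use a similar correction to get superlinear convergence under an error bound. None of these results gives an order above two.

Higher orders are obtained by Mohammad-Nezhad, Sampourmahani and Terlaky [14] for an interior-point method with predictors of degree $p$ and additional centering steps. Under a regularity condition on the predictors, the complementarity gap converges with Q-order $(p+1)/\rho$, where $\rho$ is a ramification exponent of the weighted central paths. That result does not assume nondegeneracy.

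Our aim is to find out how far the theorem of Kanzow and Nagel can be improved, in its conclusion and in its assumptions. We prove the following.

* Under linear independence and nondegeneracy, one factorization of their Newton matrix and $p$ solves give Q-order $p+1$, with explicit constants (Theorem 2.4). Their theorem follows from the case $p=1$.
* This order is optimal among deterministic methods that access $\mathcal A$ only through Newton-type linear systems, when the dimension is unrestricted (Theorem 5.2). These methods may use memory and may choose their matrices freely.
* If either assumption fails, then no semismooth complementarity function makes Newton's method well defined and superlinearly contracting around the solution (Theorem 5.3).
* A regularized variant with a sufficiently small threshold has Q-order $p+1$ under linear independence and an error bound on matrices of fixed rank (Theorem 4.3). For problem (1), these assumptions are strictly weaker than those of the convergence theorems in [4, 6, 11, 12], and they allow nonisolated solutions.

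Several ingredients are known. Reusing a Jacobian to reach order $p+1$ for smooth equations goes back to Shamanskii [16], and Fan [10] extended this to smooth equations with an error bound. Reuse of generalized Hessians is studied in [2]. Plain reuse does not raise the order in our setting (Example 6.1), so we combine it with the eigenvalue correction of [11]. The lower bound uses the resisting oracle technique of Nemirovski and Yudin [15]. Related bounds in other models of computation concern scalar equations [13, 7] and second order methods for convex minimization [3].

Section 2 states the method and the main result. Section 3 reduces the Newton system to one matrix equation, and Section 4 contains the convergence analysis. The lower bound and the necessity result are proved in Section 5. Examples and final remarks follow in Sections 6 and 7.

We use the following notation. For matrices, $A\bullet B:=\operatorname{tr}(AB^T)$, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Linear operators on matrix spaces carry the induced norm, and $\mathcal I$ is the identity operator. The projection onto the positive semidefinite cone is $\Pi$. We put $\mathcal L:=\ker\mathcal A$ and write $P$ for the orthogonal projector onto $\mathcal L$. With a triple $W=(X,\lambda,S)$ we always associate the matrix $Z:=X-S$, carrying the same superscripts. Finally, $\partial_B$ denotes the set of limits of derivatives at nearby points of differentiability, and $\partial$ is its convex hull.

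# 2 Nonsmooth Newton Method with Corrector Steps

Let

$$\phi(X,S):=X-\Pi(X-S),\qquad \Theta(W):=\big(\mathcal A^*\lambda+S-C,\ \mathcal AX-b,\ \phi(X,S)\big).$$

The function $\phi$ is one half of the minimum function used in [12]. This factor does not affect the Newton iterates.

Let $Z=Q\operatorname{diag}(\pi_1,\dots,\pi_n)Q^T$ be a spectral decomposition. We say that an operator on $\mathcal S^n$ *has weights* $\omega_{ij}$ *at* $Z$ if, in the basis $Q$, it multiplies the $(i,j)$ entry of its argument by $\omega_{ij}$. The following facts are standard, see [5, 12, 17].

**Proposition 2.1**

*(a) The zeros of $\Theta$ are the solutions of* (2)*.*

*(b) If a scalar function $f$ is smooth near the spectrum of $Z$, then the associated matrix function is smooth near $Z$. Its derivative has the weights $(f(\pi_i)-f(\pi_j))/(\pi_i-\pi_j)$ at $Z$, read as $f'(\pi_i)$ if $\pi_i=\pi_j$.*

*(c) The projection $\Pi$ is nonexpansive and semismooth. It is differentiable at $Z$ if and only if $Z$ is nonsingular, and then $\Pi'(Z)$ has the weights*

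$$\omega_{ij}=\frac{\max\{\pi_i,0\}+\max\{\pi_j,0\}}{|\pi_i|+|\pi_j|}\in[0,1].\tag{3}$$

For an operator $\Omega$ on $\mathcal S^n$, define

$$H(\Omega)(\Delta X,\Delta\lambda,\Delta S):=\big(\mathcal A^*\Delta\lambda+\Delta S,\ \mathcal A\Delta X,\ (\mathcal I-\Omega)\Delta X+\Omega\Delta S\big).$$

Then $\partial_B\Theta(W)=\{H(\Omega)\mid\Omega\in\partial_B\Pi(Z)\}$. For $\tau\ge0$ we also define the *truncation*

$$T_\tau(W):=\big(\Pi(\hat Z),\lambda,\Pi(-\hat Z)\big),$$

where $\hat Z$ arises from $Z$ by replacing all eigenvalues in $[-\tau,\tau]$ by zero.

**Algorithm 2.2**

(S.0) Choose $W^0$ and an integer $p\ge1$, and set $k:=0$.

(S.1) If $\Theta(W^k)=0$: STOP.

(S.2) Choose and factorize $H^k\in\partial_B\Theta(W^k)$. Set
$$W^{k,1}:=W^k-(H^k)^{-1}\Theta(W^k),\qquad \tau_k:=\|Z^{k,1}-Z^k\|.$$

(S.3) For $j=1,\dots,p-1$, set
$$V:=T_{\tau_k}(W^{k,j}),\qquad W^{k,j+1}:=V-(H^k)^{-1}\Theta(V).$$

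(S.4) Set $W^{k+1}:=W^{k,p}$, $k\leftarrow k+1$, and go to (S.1).

For $p=1$ this is the method of [12]. In an eigenbasis of $Z^k$, the last block row of $H^k$ is diagonal, and elimination leaves a system of order at most $2m$ whenever $H^k$ is nonsingular. For dense data, (S.2) therefore costs $O(mn^3+m^2n^2)$ operations and each step in (S.3) costs $O(n^3+mn^2)$, counting $O(n^3)$ for a spectral decomposition. Thus even $p=m$ does not change the order of the cost bound per iteration.

From now on, $W^*=(X^*,\lambda^*,S^*)$ is a solution of (2).

**Assumption 2.3**

*(C.1) (Linear independence) The matrices $A_1,\dots,A_m$ are linearly independent.*

*(C.2) (Nondegeneracy) If $D\in\mathcal L$ and $DS^*=0$, then $D=0$. If $E\in\mathcal L^\perp$ and $EX^*=0$, then $E=0$.*

Condition (C.2) is dual and primal nondegeneracy in the sense of [1]. It follows from condition (A.4) of [12] by testing the latter with $(\Delta X,\Delta S)=(D,0)$ and $(0,E)$.

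Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues $\pi_i^*$ of $Z^*$. Blocks such as $D_{\alpha\beta}$ refer to an eigenbasis of $Z^*$. Let $\delta$ be the smallest modulus of a nonzero $\pi_i^*$, with $\delta:=1$ if $Z^*=0$.

We need two operators with symmetric weights at $Z^*$. The operator $\Gamma$ has weight $1$ on the $\alpha\alpha$ and $\alpha\beta$ blocks, weight $\pi_i^*/(\pi_i^*-\pi_j^*)$ for $i\in\alpha$, $j\in\gamma$, and weight $0$ on the $\beta\beta$, $\beta\gamma$ and $\gamma\gamma$ blocks. The operator $\Xi$ has weight $1$ on the $\beta\beta$ block and $0$ elsewhere. Put

$$\mathcal G:=\{\Gamma+\Xi\Omega\Xi\mid 0\preceq\Omega\preceq\mathcal I\},\qquad \kappa:=\max_{\bar\Omega\in\mathcal G}\|(P-\bar\Omega)^{-1}\|.$$

Lemma 3.4 shows that $1\le\kappa<\infty$ under (C.2). Our main convergence result reads as follows.

**Theorem 2.4** *Let $W^*$ satisfy (C.1) and (C.2), and let $\|Z^0-Z^*\|\le\delta/(80\kappa)$. Then, for every $p\ge1$ and every choice of the $H^k$, Algorithm 2.2 is well defined and*

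$$\|Z^{k+1}-Z^*\|\le\Big(\frac{35\kappa}{\delta}\Big)^{p}\,\|Z^k-Z^*\|^{p+1}.\tag{4}$$

*The algorithm either stops at $W^*$ or converges to $W^*$ with Q-order at least $p+1$.*

# 3 Reduced Formulation of Newton System

We call a triple *linearly feasible* if it satisfies the first two equations in (2). For two such triples $W,W'$ we have $X-X'\in\mathcal L$ and $S-S'\in\mathcal L^\perp$. Hence

$$X-X'=P(Z-Z'),\qquad \|Z-Z'\|\le\|W-W'\|\le c_{\mathcal A}\|Z-Z'\|,\tag{5}$$

where the last inequality uses (C.1) and $c_{\mathcal A}$ depends only on $\mathcal A$. Define

$$\begin{aligned}F(Z)&:=X^*+P(Z-Z^*)-\Pi(Z)\\&\phantom{:}=-(\mathcal I-P)\big(\Pi(Z)-X^*\big)-P\big(\Pi(-Z)-S^*\big).\end{aligned}\tag{6}$$

The two terms in the second line are orthogonal. Their norms are the distances of $\Pi(Z)$ and $\Pi(-Z)$ from the primal and dual affine spaces, respectively. In particular, the zeros of $F$ are the matrices $Z$ that belong to solutions of (2).

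**Lemma 3.1** *Let (C.1) hold and let $P-\Omega$ be nonsingular. Then $H(\Omega)$ is nonsingular. For every $W$, the triple $W^+:=W-H(\Omega)^{-1}\Theta(W)$ is linearly feasible and $Z^+=Z-(P-\Omega)^{-1}F(Z)$. Equivalently,*

$$(P-\Omega)(Z^+-Z^*)=\Pi(Z)-X^*-\Omega(Z-Z^*).\tag{7}$$

**Proof.** If $H(\Omega)\Delta W=0$, the first two rows give $\Delta X=P\Delta Z$, and the third gives $(P-\Omega)\Delta Z=0$. Thus $\Delta X=\Delta S=0$, and $\Delta\lambda=0$ by (C.1).

The first two components of $\Theta$ are affine, so $W^+$ is linearly feasible. The third row of the Newton system reads $X^+=\Pi(Z)+\Omega(Z^+-Z)$. Inserting $X^+=X^*+P(Z^+-Z^*)$ gives both formulas. $\square$

Let $\mathbb B:=\{Z\mid\|Z-Z^*\|<\delta/4\}$. The eigenvalues of $Z\in\mathbb B$ form three clusters, contained in $(3\delta/4,\infty)$, $(-\delta/4,\delta/4)$ and $(-\infty,-3\delta/4)$. We split the spectral decomposition accordingly as

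$$Z=f_+(Z)+f_0(Z)+f_-(Z).$$

By Proposition 2.1 (b), these three functions are smooth on $\mathbb B$, with $f_+'(Z^*)=\Gamma$ and $f_0'(Z^*)=\Xi$.

**Lemma 3.2** *On $\mathbb B$, the derivatives $f_\pm'$ have Lipschitz constant $8/\delta$, and $f_0'$ has Lipschitz constant $16/\delta$.*

**Proof.** Let $R:=(\zeta I-Z)^{-1}$. Then $f_+(Z)=\frac1{2\pi\mathrm i}\oint\zeta R\,d\zeta$, where the contour bounds a large half disc to the right of the line $\operatorname{Re}\zeta=\delta/2$. Hence

$$f_+''(Z)[D,E]=\frac1{2\pi\mathrm i}\oint\zeta\,(RDRER+RERDR)\,d\zeta.$$

The contribution of the arc tends to zero as its radius grows. For $\zeta=\delta/2+\mathrm iy$ and $\rho:=(\delta^2/16+y^2)^{1/2}$, we have $\|R\|_2\le1/\rho$ and $|\zeta|\le2\rho$. Therefore

$$\|f_+''(Z)[D,E]\|\le\frac2\pi\,\|D\|\,\|E\|\int_{-\infty}^\infty\frac{dy}{\rho^2}=\frac8\delta\,\|D\|\,\|E\|.$$

The same bound holds for $f_-$, and $f_0(Z)=Z-f_+(Z)-f_-(Z)$. $\square$

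The next lemma shows that, up to a small error, the discontinuity of $\partial_B\Pi$ at $Z^*$ is confined to the $\beta\beta$ block.

**Lemma 3.3** *Let $Z\in\mathbb B$, $e:=\|Z-Z^*\|$ and $\Omega\in\partial_B\Pi(Z)$. Then:*

*(a) $0\preceq\Omega\preceq\mathcal I$, $\ \Omega Z=\Pi(Z)$, and $\Omega\big(Z-f_0(Z)\big)=f_+(Z)$.*

*(b) The operator $\bar\Omega:=\Gamma+\Xi\Omega\Xi\in\mathcal G$ satisfies $\|\Omega-\bar\Omega\|\le16e/\delta$.*

**Proof.** All statements are preserved under limits, so we may assume that $Z$ is nonsingular and $\Omega=\Pi'(Z)$. Part (a) then follows from (3).

For (b), note that the weights of $\Omega-f_+'(Z)$ at $Z$ are the divided differences of a function that vanishes near the two outer clusters and takes values in $[0,e]$ on the middle cluster. They are zero if neither eigenvalue belongs to the middle cluster. They have modulus at most $2e/\delta$ if exactly one does. They equal the weights of $\Omega$ if both do. Let $N_Z$ be the spectral projector of the middle cluster and $\Xi_ZD:=N_ZDN_Z$. Then

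$$\|\Omega-f_+'(Z)-\Xi_Z\Omega\Xi_Z\|\le2e/\delta.$$

Let $N$ be the orthogonal projector onto $\ker Z^*$. Since $ZN=(Z-Z^*)N$, we have

$$\tfrac34\delta\,\|(I-N_Z)N\|_2\le\|(I-N_Z)ZN\|_2\le e.$$

The two projectors have equal rank, so $\|N_Z-N\|_2=\|(I-N_Z)N\|_2\le4e/(3\delta)$. This gives $\|\Xi_Z-\Xi\|\le8e/(3\delta)$ and $\|\Xi_Z\Omega\Xi_Z-\Xi\Omega\Xi\|\le6e/\delta$. Finally, $\|f_+'(Z)-\Gamma\|\le8e/\delta$ by Lemma 3.2. Adding the three bounds proves (b). $\square$

Our last preliminary result uses the orthogonality argument familiar from [6].

**Lemma 3.4** *For $\bar\Omega\in\mathcal G$,*

$$\ker(P-\bar\Omega)=\{D\in\mathcal L\mid\bar\Omega D=D\}\oplus\{E\in\mathcal L^\perp\mid\bar\Omega E=0\}.\tag{8}$$

*If (C.2) holds, then $1\le\kappa<\infty$.*

**Proof.** The inclusion $\supseteq$ is clear. If $PU=\bar\Omega U$, put $D:=\bar\Omega U\in\mathcal L$ and $E:=(\mathcal I-\bar\Omega)U\in\mathcal L^\perp$. Then $0=D\bullet E=U\bullet\bar\Omega(\mathcal I-\bar\Omega)U$. Since $0\preceq\bar\Omega\preceq\mathcal I$, it follows that $\bar\Omega(\mathcal I-\bar\Omega)U=0$. This proves (8).

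By the definition of $\Gamma$, the equation $\bar\Omega D=D$ implies $DS^*=0$, and $\bar\Omega E=0$ implies $EX^*=0$. Under (C.2), the kernel is therefore trivial, and $\kappa<\infty$ because $\mathcal G$ is compact. Finally, $\|P-\bar\Omega\|\le1$ gives $\kappa\ge1$. $\square$

# 4 Local Convergence Analysis

We first prove the main convergence result. The point is that truncation removes, to first order, the one block on which Lemma 3.3 gives no control.

**Proof of Theorem 2.4.** Assume that $e:=\|Z^k-Z^*\|\le\delta/(80\kappa)$, and put $\eta:=35\kappa e/\delta<1/2$. Write $H^k=H(\Omega)$ and take $\bar\Omega$ from Lemma 3.3. Then $\|\Omega-\bar\Omega\|\le1/(5\kappa)$, so

$$\|(P-\Omega)^{-1}\|\le5\kappa/4.$$

In particular, $H^k$ is nonsingular by Lemma 3.1.

Consider any $Z$ with $d:=\|Z-Z^*\|\le e$, and put $\hat Z:=Z-f_0(Z)$. By Lemma 3.2,

$$\begin{aligned}\Pi(\hat Z)-X^*=f_+(Z)-X^*&=\Gamma(Z-Z^*)+R_1,&\|R_1\|&\le4d^2/\delta,\\ \hat Z-Z^*&=(\mathcal I-\Xi)(Z-Z^*)-R_2,&\|R_2\|&\le8d^2/\delta.\end{aligned}$$

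Let $Z^+$ result from a step with $H^k$ taken at a triple whose associated matrix is $\hat Z$. Since $\bar\Omega(\mathcal I-\Xi)=\Gamma$, equation (7) becomes

$$(P-\Omega)(Z^+-Z^*)=(\bar\Omega-\Omega)(\mathcal I-\Xi)(Z-Z^*)+R_1+\Omega R_2.$$

Consequently,

$$\|Z^+-Z^*\|\le\frac{5\kappa}4\cdot\frac{16ed+12d^2}{\delta}\le\eta d.\tag{9}$$

By Lemma 3.3 (a), the right-hand side of (7) has the same value $\Omega Z^*-X^*$ at $Z^k$ and at $Z^k-f_0(Z^k)$. Hence (9) also applies to the untruncated step in (S.2). We obtain $\|Z^{k,1}-Z^*\|\le\eta e$, and therefore $e/2\le\tau_k\le3e/2$.

Suppose that $\|Z^{k,j}-Z^*\|\le\eta^je$ for some $1\le j<p$. The middle eigenvalues of $Z^{k,j}$ have modulus at most $e/2\le\tau_k$. The others have modulus at least $\delta-e>\tau_k$. Thus $T_{\tau_k}$ removes exactly $f_0(Z^{k,j})$, and (9) gives $\|Z^{k,j+1}-Z^*\|\le\eta^{j+1}e$.

By induction, $\|Z^{k+1}-Z^*\|\le\eta^pe\le e/2$. This is (4), and the argument can be repeated in the next iteration. All $W^k$ with $k\ge1$ are linearly feasible, so (5) transfers the rate to $W^k$. If $\Theta(W^k)=0$, the Newton step would be zero. Then $e\le\eta e$, so $e=0$ and $W^k=W^*$. $\square$

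The last argument shows that $W^*$ is isolated. Since the solution set of (2) is convex, it is the only solution.

We now turn to degenerate solutions. Let

$$\mathcal Z:=\{Z\mid F(Z)=0,\ \operatorname{rank}Z=\operatorname{rank}Z^*\}.$$

**Assumption 4.1**

*(C.3) (Error bound at fixed rank) There is $c>0$ such that $\operatorname{dist}(Z,\mathcal Z)\le c\|F(Z)\|$ for all $Z$ near $Z^*$ with $\operatorname{rank}Z=\operatorname{rank}Z^*$.*

For any $Z$, let $\hat\Omega(Z)$ be the operator with the weights (3) at $Z$, where $0/0:=1/2$. We regularize the Newton matrix by moving these weights slightly towards $1/2$, which preserves its size and structure.

**Algorithm 4.2**

(S.0) Choose $W^0$, $\tau>0$ and an integer $p\ge1$, and set $k:=0$.

(S.1) Set $\hat W^k:=T_\tau(W^k)$ and $\mu_k:=\min\{1/2,\|\Theta(\hat W^k)\|\}$. If $\mu_k=0$: STOP with $\hat W^k$.

(S.2) Factorize $H^k:=H(\Omega^k)$, where $\Omega^k:=(1-2\mu_k)\hat\Omega(\hat Z^k)+\mu_k\mathcal I$. Set $W^{k,0}:=W^k$.

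(S.3) For $j=0,\dots,p-1$, set $V:=T_\tau(W^{k,j})$ and $W^{k,j+1}:=V-(H^k)^{-1}\Theta(V)$.

(S.4) Set $W^{k+1}:=W^{k,p}$, $k\leftarrow k+1$, and go to (S.1).

**Theorem 4.3** *Let $W^*$ satisfy (C.1) and (C.3), and fix $p\ge1$ and $\tau\in(0,\delta)$. If $W^0$ is sufficiently close to $W^*$, then Algorithm 4.2 is well defined. It either stops at a solution of* (2) *or converges to one with Q-order at least $p+1$.*

**Proof.** On $\mathbb B$, consider the smooth mapping

$$G(Z):=X^*+P(Z-Z^*)-f_+(Z)-\tfrac12f_0(Z).$$

If $Z\in\mathbb B$ has the same rank as $Z^*$, then $f_0(Z)=0$, $G(Z)=F(Z)$ and $G'(Z)=P-\hat\Omega(Z)$. The set $\mathcal Z\cap\mathbb B$ is the common zero set of $G$ and $f_0$, so it is closed in $\mathbb B$.

*Step 1: An error bound for $G$.* We claim that

$$\operatorname{dist}(Z,\mathcal Z)=O(\|G(Z)\|)\quad\text{for all }Z\text{ near }Z^*.\tag{10}$$

Let $J_*:=G'(Z^*)=P-\Gamma-\frac12\Xi$. By (8), $\ker J_*\subseteq\ker\Xi$, and so $\|\Xi U\|=O(\|J_*U\|)$ for all $U$. Let $\bar Z\in\mathcal Z$ be nearest to $Z$ and put $U:=Z-\bar Z$. As $Z\to Z^*$, we have $G(Z)=J_*U+o(\|U\|)$ and $f_0(Z)=\Xi U+o(\|U\|)$. Hence

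$$\|f_0(Z)\|\le O(\|G(Z)\|)+o(\|U\|).$$

Applying (C.3) to $Z-f_0(Z)$ gives

$$\|U\|\le\|f_0(Z)\|+c\,\|G(Z-f_0(Z))\|\le O(\|G(Z)\|)+o(\|U\|),$$

which proves (10).

*Step 2: One iteration.* Let $\Sigma$ be the set of solutions of (2) whose associated matrix lies in $\mathcal Z$. Let $W^k$ be near $W^*$, and put $r_k:=\operatorname{dist}(W^k,\Sigma)$ and $\mu:=\mu_k>0$. The constants below may depend on $p$, but not on $W^k$.

For $Z$ near $Z^*$ we have $T_\tau(W)=(f_+(Z),\lambda,-f_-(Z))$. This mapping is Lipschitz and fixes the points of $\Sigma$, so $\mu=O(r_k)$. Let $Z_j$ be the matrix associated with $T_\tau(W^{k,j})$, and put $d_j:=\operatorname{dist}(Z_j,\mathcal Z)$. By (6) and (C.3), $d_0=O(\mu)$.

Put $J:=P-\Omega^k$. The operator $2P-\mathcal I$ is an isometry, and $\|\Omega^k-\frac12\mathcal I\|\le\frac12-\mu$. Therefore

$$\|J^{-1}\|\le1/\mu,\qquad\|J-G'(Z_0)\|\le\mu,$$

and $H^k$ is nonsingular. In particular, $G'=J+O(\mu)$ within distance $O(\mu)$ of $Z_0$.

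Suppose that $\|Z_j-Z_0\|=O(\mu)$ and $d_j=O(\mu^{j+1})$, which is true for $j=0$. If $\bar Z_j\in\mathcal Z$ is nearest to $Z_j$, then $G(Z_j)=J(Z_j-\bar Z_j)+O(\mu d_j)$. By Lemma 3.1,

$$\Delta:=Z^{k,j+1}-Z_j=-J^{-1}G(Z_j)=O(d_j).$$

It follows that

$$G(Z^{k,j+1})=G(Z_j)+J\Delta+O(\mu\|\Delta\|)=O(\mu d_j).$$

By (10), $\operatorname{dist}(Z^{k,j+1},\mathcal Z)=O(\mu d_j)$, and hence $f_0(Z^{k,j+1})=O(\mu d_j)$. This gives both hypotheses for $j+1$.

After $p$ steps we have $\operatorname{dist}(Z^{k+1},\mathcal Z)=O(r_k^{p+1})$. If $\bar W\in\Sigma$ is nearest to $W^k$, we also have $\|Z^{k+1}-\bar Z\|=O(r_k)$. Since $W^{k+1}$ is linearly feasible, (5) yields a constant $c_1$ with

$$r_{k+1}\le c_1r_k^{p+1},\qquad\|W^{k+1}-W^k\|\le c_1r_k.\tag{11}$$

*Step 3: Convergence.* Let (11) hold on the closed ball of radius $\rho$ about $W^*$, where $\rho\le\delta/8$ and $c_1\rho^p\le1/2$. Let $\|W^0-W^*\|\le\rho/(1+2c_1)$. By induction, $r_{k+1}\le r_k/2$ and all iterates stay in this ball. If the algorithm does not stop, they converge to some $W^\infty\in\Sigma$, and

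$$\|W^{k+1}-W^\infty\|\le2c_1r_{k+1}\le2c_1^2\,\|W^k-W^\infty\|^{p+1}.\qquad\square$$

There is a simple linear-algebraic test for (C.3).

**Proposition 4.4** *Condition (C.3) holds if*

$$\begin{aligned}D\in\mathcal L,\ \ DS^*=0,\ \ D_{\beta\beta}=0\ &\Longrightarrow\ D_{\alpha\beta}=0,\\ E\in\mathcal L^\perp,\ \ EX^*=0,\ \ E_{\beta\beta}=0\ &\Longrightarrow\ E_{\beta\gamma}=0.\end{aligned}\tag{12}$$

**Proof.** We use $G$ and $J_*$ from the preceding proof. By (8) and (12), every element of $\ker J_*$ has the form $D+E$, where $D\in\mathcal L$ is supported on the $\alpha\alpha$ block and $E\in\mathcal L^\perp$ on the $\gamma\gamma$ block. If $D$ and $E$ are small, then $X^*+D$ and $S^*-E$ belong to a solution of (2) with unchanged ranks. Thus $Z^*+\ker J_*$ is contained in $\mathcal Z$ near $Z^*$.

Let $\bar Z$ be the orthogonal projection of $Z$ onto this affine space. As $Z\to Z^*$, we have $G(Z)=J_*(Z-\bar Z)+o(\|Z-\bar Z\|)$ with $Z-\bar Z\perp\ker J_*$. Hence $\|Z-\bar Z\|=O(\|G(Z)\|)$, and (C.3) follows. $\square$

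Condition (12) holds at every strictly complementary solution. Moreover, for problem (1), the weak second order condition and the weak strict Robinson constraint qualification of [11] together state that (C.1) holds and that the premises in (12) force $D=0$ and $E=0$. These two weak conditions follow from the assumptions of the convergence theorems in [4, 6, 11, 12]. Theorem 4.3 therefore applies in all these cases, and Example 6.3 shows that it applies in others too.

# 5 Limits of Newton-Type Methods

We first show that the order in Theorem 2.4 cannot be raised. Put

$$\mathbf A(X,\lambda,S):=(\mathcal A^*\lambda,\mathcal AX,0).$$

The usual coefficient matrices of primal-dual semismooth, smoothing and interior-point methods have the form $K+\mathbf A$, where $K$ is built from the iterates. We allow $K$ to be arbitrary.

**Definition 5.1** A *scheme with $k$ factorizations and $\ell$ solves* is a deterministic procedure that is given $n,m,b,C$ and $W^0$, but not $\mathcal A$. In step $q=1,\dots,\ell$, it selects a linear operator $K_q$ and a right-hand side $R_q$ as arbitrary functions of its input and the previous answers. It then receives the answer

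$$V^q:=(K_q+\mathbf A)^{-1}R_q.$$

We require that $K_q\ne K_{q-1}$ for at most $k-1$ indices $q\ge2$. At the end, the scheme returns a matrix $X^{\rm out}$. It *breaks down* if some $K_q+\mathbf A$ is singular.

Residuals need no separate access to $\mathcal A$. Indeed, $\theta(V):=\Theta(V)-\mathbf AV$ does not involve $\mathcal A$, and for $H=K+\mathbf A$ we have

$$V-H^{-1}\Theta(V)=H^{-1}\big(KV-\theta(V)\big).$$

Thus $k$ iterations of Algorithm 2.2, without the stopping test, form a scheme with $k$ factorizations and $kp$ solves.

**Theorem 5.2** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For all $k,p\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is a family of semidefinite programs with common $b$, $C$, starting point $W^0$ and dimensions $m=n=O((kp)^3)$ such that:*

*(a) Every member has a unique solution. It satisfies (C.1), (C.2), $\delta\ge1/2$, $\kappa\le c$ and $\|Z^0-Z^*\|\le c\varepsilon$, and Algorithm 2.2 achieves*
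$$\|X^k-X^*\|\le(c\varepsilon)^{(p+1)^k}.$$

*(b) For every scheme with $k$ factorizations and $kp$ solves, there is a member on which the scheme breaks down or*
$$\|X^{\rm out}-X^*\|\ge\varepsilon^{(p+1)^k}.$$

**Proof.** Put $\ell:=kp$, $M:=48\ell^2$ and $m:=n:=2M(\ell+1)+1$. Number rows and columns from $0$, and write

$$X=\begin{pmatrix}x_0&x^T\\x&\tilde X\end{pmatrix},\qquad\lambda=(\lambda_0,\nu).$$

Partition $\{1,\dots,n-1\}$ into sets $I_j,J_j$ $(j=1,\dots,\ell+1)$ of size $M$. The family is given by $b:=(1,0)$, $C:=\operatorname{diag}(0,I)$ and

$$\mathcal AX:=\Big(x_0,\ \ x-\sum_{j=1}^{\ell+1}(B_j\bullet X)\,h_j\Big).\tag{13}$$

Here $h_j$ is any vector supported on $I_j\cup J_j$ whose two parts $a_j,u_j\in\mathbb R^M$ have norm at most one. The symmetric matrices $B_j$ are defined by

$$B_1\bullet X=\varepsilon x_0,\qquad B_{q+1}\bullet X=Y_q\bullet X_{I_{s(q)}J_q}\quad(q=1,\dots,\ell),$$

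with any indices $1\le s(q)\le q$ and any $Y_q\in\mathbb R^{M\times M}$ such that $\|Y_q\|\le\sqrt2$. The starting point is $W^0:=(\operatorname{diag}(1,0),0,C)$.

(a) In this part, all implied constants are absolute and $\varepsilon_0$ is sufficiently small. The matrices $B_j$ with $j\ge2$ have disjoint supports and norm at most one. The vectors $h_j$ also have disjoint supports. Hence the operator $\mathcal B\tilde X:=\sum_{j\ge2}(B_j\bullet X)h_j$ has norm at most $\sqrt2$.

The equation

$$y=\varepsilon h_1+\mathcal B(yy^T)\tag{14}$$

is triangular in the index $j$, so fixed point iteration from zero reaches its unique solution in finitely many steps. The right-hand side maps the ball $\|y\|\le2\varepsilon$ into itself, and so the solution lies in this ball. The linear equation $\nu=2y+2(\mathcal B^*\nu)y$ then has a solution $\nu=O(\varepsilon)$, and $\tilde S:=I+\mathcal B^*\nu\succ0$. For a suitable $\lambda_0$, we obtain

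$$S^*:=C-\mathcal A^*\lambda=\begin{pmatrix}y^T\tilde Sy&-y^T\tilde S\\-\tilde Sy&\tilde S\end{pmatrix},\qquad X^*:=\begin{pmatrix}1&y^T\\y&yy^T\end{pmatrix}.$$

These matrices solve (2). Since $Z^0=\operatorname{diag}(1,-I)$ and $\|Z^0-Z^*\|=O(\varepsilon)$, we have $\beta=\emptyset$, $1/2\le\delta\le2$ and $\mathcal G=\{\Gamma\}$. Also, $\mathcal A$ is surjective, which is (C.1).

To bound $\kappa$, let $\Omega^0:=\Pi'(Z^0)$ and suppose that $(P-\Omega^0)U=R$. Put $D:=PU$ and $E:=D-U$, so that $(\mathcal I-\Omega^0)D+\Omega^0E=R$. If we partition these matrices like $X$, this equation reads

$$\tilde D=\tilde R,\qquad e_0=r_0,\qquad d+e=2r.$$

The conditions $D\in\mathcal L$ and $E\in\mathcal L^\perp$ add

$$d_0=0,\qquad d=\mathcal B\tilde D,\qquad\tilde E=-2\mathcal B^*e.$$

Hence $\|U\|=O(\|R\|)$. By Lemma 3.3, $\|\Omega^0-\Gamma\|=O(\varepsilon)$, and so $\kappa=O(1)$. Since $\beta=\emptyset$, formula (8) now gives (C.2). The remaining claims follow from Theorem 2.4 and (5).

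(b) Assume that the scheme breaks down on no member of the family. We construct the terms of (13) one at a time. Let $\mathcal A_q$ be the member with only the first $q$ terms, and let $\mathbf A_q$ be the corresponding block operator. In this part, $X^q$ and $\nu^q$ denote components of the answer $V^q$.

After step $q$, we will have chosen $h_1,\dots,h_q$ and $B_1,\dots,B_{q+1}$ such that the scheme, applied to $\mathcal A_q$, receives the answers $V^1,\dots,V^q$, and

$$B_{q+1}\bullet X^i=0\qquad(i=1,\dots,q).\tag{15}$$

For $q=0$ there is nothing to choose.

Call $a_q$ and $u_q$ *admissible* if they are orthogonal to the $I_q$-parts and the $J_q$-parts of $\nu^1,\dots,\nu^{q-1}$, respectively. Each of these conditions leaves a subspace of dimension at least $M/2$. For admissible vectors, (15) at step $q-1$ gives $\mathbf A_qV^i=\mathbf A_{q-1}V^i$ for all $i<q$. Hence adding the $q$th term changes neither the first $q-1$ answers nor the selection of $K_q$ and $R_q$.

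Now consider step $q\le\ell$. Let $s=s(q)$ be the least index with $K_s=\dots=K_q$. The operator $\hat H:=K_s+\mathbf A_{s-1}$ is nonsingular, because the scheme selects $K_s$ when applied to $\mathcal A_{s-1}$. For any admissible $h_q$, the next answer satisfies

$$\hat HV^q=R_q+\sum_{j=s}^q\Big((h_j^T\nu^q)B_j,\ \ (B_j\bullet X^q)(0,h_j),\ \ 0\Big).\tag{16}$$

Let $\mathcal V_s$ be the space of $X$-components of the triples $\hat H^{-1}(0,w,0)$ with $w\in\mathbb R^m$. Let $\mathcal U_q$ be spanned by $\mathcal V_s$, by $X^1,\dots,X^{q-1}$, and by the $X$-components of $\hat H^{-1}R_q$ and of $\hat H^{-1}(B_j,0,0)$ for $s\le j\le q$. Then

$$\dim\mathcal V_s\le m\le5M\ell,\qquad\dim\mathcal U_q\le\dim\mathcal V_s+2\ell.$$

The space $\mathcal U_q$ does not depend on $h_q$, and by (16) it contains $X^q$ for every admissible $h_q$. For a subspace $\mathcal U\subseteq\mathcal S^n$, let $\Pr[\mathcal U,t]$ be the orthogonal projector in $\mathbb R^{M\times M}$ onto the space of $(I_s,J_t)$ blocks of elements of $\mathcal U$.

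*Choice of $a_q$.* If $q>s$, put $a_q:=0$. If $q=s$, consider

$$g(a):=\sum_{t=s}^{\ell}\ \sum_{u}\big\|\Pr[\mathcal V_s,t](au^T)\big\|^2,$$

where $u$ runs through an orthonormal basis of $\mathbb R^M$. The value does not depend on this basis. If $a$ runs through an orthonormal basis of the admissible subspace, the matrices $au^T$ are orthonormal, so the values $g(a)$ sum to at most $\ell m$. We can therefore choose an admissible unit vector $a_s$ with

$$g(a_s)\le2\ell m/M\le10\ell^2.$$

*Choice of $u_q$.* The difference $\Pr[\mathcal U_q,q]-\Pr[\mathcal V_s,q]$ is an orthogonal projector of rank at most $2\ell$. Summing over an orthonormal basis of admissible vectors $u$, we get

$$\sum_u\big\|\Pr[\mathcal U_q,q](a_su^T)\big\|^2\le10\ell^2+2\ell\le M/4.$$

There are at least $M/2$ terms. Hence some admissible unit vector $u_q$ satisfies $\|\Pr[\mathcal U_q,q](a_su_q^T)\|^2\le1/2$.

*Choice of $Y_q$.* Put $Y:=a_su_q^T-\Pr[\mathcal U_q,q](a_su_q^T)$ and $Y_q:=Y/\|Y\|^2$. Then $\|Y_q\|\le\sqrt2$, condition (15) holds, and

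$$Y_q\bullet a_{s(q)}u_q^T=1.\tag{17}$$

This completes step $q$.

After step $\ell$, choose an admissible unit vector $u$, and consider the two members with $a_{\ell+1}=0$ and $u_{\ell+1}=\pm u$. They give the same $\ell$ answers and hence the same $X^{\rm out}$. By (14) and (17), their solutions are given by

$$y=\sum_{j=1}^{\ell+1}\varepsilon^{d_j}h_j,\qquad d_1=1,\qquad d_{q+1}=d_q+d_{s(q)}.$$

If a maximal run of equal operators $K_q$ starts at $s$ and has length $p_i$, then $d_{s+p_i}=(p_i+1)d_s$. There are at most $k$ runs, and their lengths sum to $kp$. Adding runs of length zero if necessary, the inequality of arithmetic and geometric means gives

$$d_{\ell+1}=\prod_{i=1}^k(p_i+1)\le(p+1)^k.$$

The two matrices $X^*$ are at least $2\varepsilon^{d_{\ell+1}}$ apart. One of them is therefore at distance at least $\varepsilon^{(p+1)^k}$ from $X^{\rm out}$. $\square$

For $p=1$, Theorem 5.2 shows that the method of [12] has the best possible order per linear system in this model.

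We now turn to the assumptions. Let $\psi:\mathcal S^n\times\mathcal S^n\to\mathcal S^n$ be locally Lipschitz, with $\psi(X,S)=0$ whenever $X\succeq0$, $S\succeq0$ and $XS=0$. We assume that $\psi$ is semismooth, and use only the resulting property that, at every point $z$,

$$\psi(z')-\psi(z)-\Psi(z'-z)=o(\|z'-z\|)\quad\text{for }z'\to z,\ \ \Psi\in\partial\psi(z').\tag{18}$$

Examples are $\phi$, the Fischer–Burmeister function [18] and $XS+SX$. Let $\Theta_\psi$ be $\Theta$ with $\phi$ replaced by $\psi$.

**Theorem 5.3** *Suppose that (C.1) or (C.2) fails at $W^*$. Then there is $c>0$ such that every neighbourhood of $W^*$ contains a point $W\ne W^*$ with the following property: each $H\in\partial\Theta_\psi(W)$ is singular or satisfies*

$$\|W-H^{-1}\Theta_\psi(W)-W^*\|\ge c\,\|W-W^*\|.$$

**Proof.** If (C.1) fails, every $H$ has a nonzero kernel vector $(0,\Delta\lambda,0)$. So let (C.2) fail. We treat the case that $DS^*=0$ for some nonzero $D\in\mathcal L$. The other case follows by exchanging the roles of $X,\mathcal L$ and $S,\mathcal L^\perp$.

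*Step 1: Generalized Jacobians at complementary pairs.* On the open set $\mathcal O$ of nonsingular matrices, $\iota(Z):=(\Pi(Z),\Pi(-Z))$ is smooth and $\psi\circ\iota=0$. We claim that

$$\mathcal O_0:=\{Z\in\mathcal O\mid\Psi\iota'(Z)=0\ \text{ for all }\Psi\in\partial\psi(\iota(Z))\}$$

is dense. For semialgebraic mappings, statements of this kind appear in [8].

Let $\Lambda$ run through a countable dense set of nonzero operators on $\mathcal S^n$. Let $\mathcal C_\Lambda$ consist of those $Z\in\mathcal O$ for which $\|\Psi\iota'(Z)-\Lambda\|\le\|\Lambda\|/2$ for some $\Psi\in\partial\psi(\iota(Z))$. These sets cover $\mathcal O\setminus\mathcal O_0$. They are closed in $\mathcal O$, since $\partial\psi$ is locally bounded and has a closed graph.

Suppose that $Z$ is an interior point of $\mathcal C_\Lambda$. Choose $U$ with $\|U\|=1$ and $\|\Lambda U\|=\|\Lambda\|$. For small $t>0$ there is $\Psi_t\in\partial\psi(\iota(Z+tU))$ with $\|\Psi_t\iota'(Z+tU)U\|\ge\|\Lambda\|/2$. But (18) gives $\Psi_t(\iota(Z+tU)-\iota(Z))=o(t)$, so $\Psi_t\iota'(Z+tU)U\to0$, a contradiction. The claim now follows from Baire's theorem.

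*Step 2: The Newton step does not depend on $\psi$.* Let $Z\in\mathcal O_0$, $\Omega:=\Pi'(Z)$ and $W:=(\Pi(Z),\lambda^*,\Pi(-Z))$. The range of $\iota'(Z)$ consists of the pairs with $(\mathcal I-\Omega)\Delta X+\Omega\Delta S=0$. Every $H\in\partial\Theta_\psi(W)$ has the same first two rows as $H(\Omega)$, and its third row vanishes on these pairs. Hence $\ker H(\Omega)\subseteq\ker H$.

Suppose that $H$ is nonsingular. Then so is $H(\Omega)$. The third components of $\Theta(W)$ and $\Theta_\psi(W)$ both vanish, so the two Newton steps agree. The new iterate $W^+$ is linearly feasible. Since $\Omega Z=\Pi(Z)$, it satisfies $(\mathcal I-\Omega)X^++\Omega S^+=0$.

If the range of $D'\in\mathcal S^n$ lies in the positive eigenspace of $Z$, then $\Omega D'=D'$, and so $D'\bullet S^+=0$. Also $D\bullet S^+=D\bullet S^*=0$, because $D\in\mathcal L$. Thus, for $D'\ne D$,

$$\|S^+-S^*\|\ge\frac{|(D'-D)\bullet S^*|}{\|D'-D\|}.\tag{19}$$

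*Step 3: Choice of $Z$.* If $S^*=0$, choose a positive definite $Z\in\mathcal O_0\setminus\{Z^*\}$ near $Z^*$. Then $\Omega=\mathcal I$, and $(D,0,0)$ lies in the kernel of every $H$.

Otherwise, choose unit vectors $v,w$ with $Dv=\vartheta v$, $\vartheta\ne0$, and $S^*w=\sigma w$, $\sigma>0$. Then $S^*v=0$, $Dw=0$ and $v\perp w$. Let $Q_t$ be the rotation in the plane of $v$ and $w$ that takes $v$ to $v_t:=v\cos t+w\sin t$, where $t>0$ is small. With the orthogonal projector $N$ onto $\ker Z^*$, put

$$Z_t:=Q_t(Z^*+tN)Q_t^T,\qquad D_t:=Q_tDQ_t^T=D+\vartheta(v_tv_t^T-vv^T).$$

Then $Z_t\in\mathcal O$ and $Z_t-Z^*=O(t)$. The range of $D_t$ lies in the positive eigenspace $Q_t\ker S^*$ of $Z_t$. For $D'=D_t$, the quotient in (19) equals

$$\frac{|\vartheta|\,\sigma\sin^2t}{\sqrt2\,|\vartheta|\sin t}=\frac{\sigma\sin t}{\sqrt2}.$$

Now choose $Z\in\mathcal O_0\setminus\{Z^*\}$ close to $Z_t$, and let $D'$ be the compression of $D_t$ to the positive eigenspace of $Z$. Then $D'\to D_t$ as $Z\to Z_t$. We can thus arrange that $\|W-W^*\|=O(t)$, while $\|S^+-S^*\|\ge\frac12\sigma\sin t$ for every nonsingular $H$. $\square$

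Theorems 2.4 and 5.3 together answer the question of necessity raised in [12], as far as the nonsmooth Newton method itself is concerned.

**Corollary 5.4** *For a solution $W^*$ of* (2)*, the following statements are equivalent:*

*(a) Conditions (C.1) and (C.2) hold.*

*(b) For $W$ near $W^*$, all $H\in\partial_B\Theta(W)$ are nonsingular, and $W-H^{-1}\Theta(W)-W^*=o(\|W-W^*\|)$ uniformly in $H$.*

*(c) For every $p\ge1$, steps (S.2)–(S.4) of Algorithm 2.2 are well defined for $W^k$ near $W^*$ and give $W^{k+1}-W^*=O(\|W^k-W^*\|^{p+1})$ uniformly in $H^k$.*

# 6 Illustrative Examples

In this section, $E_{ij}$ is the matrix with a one in position $(i,j)$ and zeros elsewhere. The first example shows that the truncation in Algorithm 2.2 cannot be omitted.

**Example 6.1** As in [12, Example 5.1], let $n=m=3$, $b=(1,0,0)^T$ and

$$C=E_{33},\quad A_1=E_{11},\quad A_2=E_{22}+E_{13}+E_{31},\quad A_3=E_{33}+E_{12}+E_{21}.$$

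The solution $X^*=E_{11}$, $\lambda^*=0$, $S^*=E_{33}$ satisfies (C.1) and (C.2), with $\beta=\{2\}$. So Algorithm 2.2 has order at least $p+1$.

Now omit the truncation, which gives Shamanskii's method. Let $Q_t$ be the rotation in the $(1,3)$ plane with first column $(\cos t,0,\sin t)^T$, and start from

$$Z^0=Q_t\operatorname{diag}(1+t,-t,-1)Q_t^T,\qquad t>0.$$

Then $Z^0-Z^*=O(t)$ and $\Omega:=\Pi'(Z^0)=\Gamma+O(t)$.

Suppose that $(P-\Gamma)U=R$, and put $D:=PU$ and $E:=D-U$. Then $D_{22}=R_{22}$ and $D_{13}+E_{13}=2R_{13}$, while the constraints give $D_{13}=-D_{22}/2$ and $E_{22}=E_{13}$. Hence

$$U_{22}=\tfrac12R_{22}-2R_{13}.$$

In the first solve, the right-hand side of (7) is

$$\Omega Z^*-X^*=-t^2\big(E_{11}+E_{33}+\tfrac12(E_{13}+E_{31})\big)+O(t^3),$$

so $Z^{0,1}_{22}=t^2+O(t^3)$. For $Z=Z^*+O(t^2)$, the identity $\Pi(Z)=f_+(Z)+\Pi(f_0(Z))$ shows that the right-hand side of (7) equals $\max\{Z_{22},0\}E_{22}+O(t^3)$. By induction,

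$$Z^{0,p}_{22}=2^{1-p}t^2+O(t^3).$$

Thus, without truncation, no local error estimate with an exponent above two holds for any fixed $p$.

The second example led Kanzow and Nagel to suspect that nondegeneracy might be unnecessary.

**Example 6.2** As in [12, Example 5.2], let $n=3$, $m=2$, $b=(-1,0)^T$ and

$$C=E_{33},\quad A_1=-E_{11},\quad A_2=\tfrac12(E_{13}+E_{31}-E_{22})-E_{33}.$$

The unique solution has $X^*=E_{11}$ and $S^*=E_{33}$. The matrix $D=E_{12}+E_{21}$ violates (C.2). By Theorem 5.3, Newton's method is not superlinearly contracting around this solution for any semismooth complementarity function. The computations in [12] were made with a smoothing method, so they do not conflict with this.

Condition (C.3) fails here as well. For $\xi=(1,t,0)^T$, the matrix $Z=\xi\xi^T-E_{33}$ has rank two and distance at least $|t|$ from $Z^*$, while $F(Z)=O(t^2)$.

The last example has nonisolated solutions, none of which is strictly complementary.

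**Example 6.3** Let $n=4$, and minimize $X_{44}$ subject to $X\succeq0$ and

$$X_{11}=X_{22}=1,\qquad X_{13}=X_{23}=0,\qquad X_{33}+2X_{14}=0.$$

The primal solutions are $E_{11}+E_{22}+t(E_{12}+E_{21})$ with $|t|\le1$. The only dual solution is $\lambda^*=0$, $S^*=E_{44}$. Take $X^*=E_{11}+E_{22}$, so that $\alpha=\{1,2\}$, $\beta=\{3\}$ and $\gamma=\{4\}$.

The constraints are linearly independent. Every $D\in\mathcal L$ has $D_{\alpha\beta}=0$, and every $E\in\mathcal L^\perp$ with $EX^*=0$ vanishes. Hence (12) holds, and Algorithm 4.2 with $0<\tau<1$ converges locally with order at least $p+1$. On the other hand, $D=E_{12}+E_{21}$ violates the weak second order condition, so the convergence theorems of [4, 6, 11, 12] do not apply.

# 7 Final Remarks

At a nondegenerate solution, the lack of strict complementarity costs nothing in the order of convergence. Each additional solve with the same Newton matrix raises the order by one, and no scheme in the sense of Definition 5.1 does better in all dimensions. Nondegeneracy is also exactly what the undamped Newton method needs, whereas truncation combined with regularization retains the full order under (C.3).

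All our convergence results are local, and neither Theorem 2.4 nor Theorem 4.3 covers solutions such as the one in Example 6.2. The lower bound concerns deterministic schemes and lets the dimension grow with the number of solves. We do not know whether it extends to randomized schemes.
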